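# Inferring a Bayesian n-Gram Observer's Prior at the Optimal Rate $T^{-3/2}$ in Adaptive Sequence Learning Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract:** How precisely can an experimenter learn a Bayesian observer's prior from the observer's guesses? We find the optimal rates for observers of binary sequences that average over Markov models of every order $R$ with prior weight proportional to $e^{-\gamma 2^R}$, keep exact (possibly discounted) counts, and probability match. The unknown parameters lie in a compact box. They are either the concentration, discount and complexity penalty in the model of Uppal, Ferdinand and Marzen, or the parameters of an undiscounted observer with a more flexible finite-dimensional prior. With $m$ identical observers and a large number $T$ of trials each, the minimax root-mean-square error has exact order $m^{-1/2}T^{-1}$ when stimuli are chosen in advance. It has exact order $m^{-1/2}T^{-3/2}$ when stimuli may depend on earlier guesses. A single observer can therefore be measured much faster than the usual rate $T^{-1/2}$, and dividing a large budget of trials among many clones makes the error worse. The optimal experiment uses programmed de Bruijn sequences to hold the observer near a tie between two Markov orders.

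**Keywords:** Bayesian models; sequence learning; experimental design; minimax rates; de Bruijn sequences

## 1. Introduction

A Bayesian account of behavior is only as informative as our knowledge of the prior. A prior chosen after the fact can rationalize a great deal [1], and different Bayesian observers can behave almost identically [2]. Learning seems to make the problem harder. Bayesians with suitably similar priors come to agree as data accumulate [3], so a longer experiment appears to erase the quantity being measured.

Uppal, Ferdinand and Marzen [4] asked how well a prediction strategy can be recovered from finite data in a sequence learning experiment. Their observers compare Markov models by the method of Strelioff et al. [5]. They gave a consistency argument for infinitely many identical observers, or "clones". In simulations with one observer, they could separate Bayesian from generalized linear strategies but could not generally recover the parameters.

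Results for other learners are also discouraging. Aubert et al. [6] proved that, in a two-armed task, a constant learning rate of the Exp3 algorithm cannot be estimated faster than logarithmically. Petriconi et al. [7] showed that reconstructing a bandit learner's beliefs becomes unstable as its choices settle. Choosing stimuli to expose a learner is an established idea [8–10]. When responses depend only on the current stimulus and the model is regular, however, design improves the constant in front of $T^{-1/2}$ and leaves the exponent alone [11]. We know of no matching upper and lower bounds for the observers of [4].

We prove such bounds for their model-averaging observer, and for a second family with non-conjugate priors. For binary stimuli, exact counts, parameters in a compact box and large $T$, the best possible error from one observer is of order $T^{-1}$ without feedback and $T^{-3/2}$ with it.

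The mechanism is simple. The observer's log odds between two Markov orders can be a sum of order $T$ terms, each depending on the prior. A change of size $\Delta$ in the prior then moves the log odds by order $T\Delta$. This goes unseen while one order dominates, but near a tie it changes the next guess. Holding the tie for order $T$ trials gains a further factor $\sqrt T$. The difficulty is to hold it while infinitely many other orders compete and every stimulus changes the observer.

Several ingredients have precedents. Posteriors can oscillate between tied models [12], and it is noted in [4] that the complexity penalty governs the selected order. The exponent $3/2$ arises from a similar accumulation in frequency estimation [13]. Our successive refinement resembles multistage change-point estimation [14]. The combinatorial step builds on classical cycle joining [15] and on maps between de Bruijn graphs of the kind introduced by Lempel [16].

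## 2. Background

### 2.1. The Experiment

On each trial the observer guesses the next binary symbol and is then shown it. Given the symbols shown, guesses are independent and do not affect the observer's beliefs.

The experimenter has $m\ge1$ observers with the same unknown parameter $\xi\in\Xi$ and may run at most $T$ trials with each. In a *fixed* design the stimuli may be random and may differ between observers, but they do not depend on guesses. In an *adaptive* design each stimulus may depend on all earlier guesses of all observers. The minimax errors are

$$
\mathcal R_{\rm fix}(m,T),\ \mathcal R_{\rm ad}(m,T)=\inf_{\text{design},\,\hat\xi}\ \sup_{\xi\in\Xi}\ \big(\mathbb E_\xi|\hat\xi-\xi|^2\big)^{1/2},
$$

where the infimum runs over fixed and adaptive designs, respectively.

### 2.2. The Observers

The *$R$-context* of a trial is the word of $R$ symbols preceding it. Within an order-$R$ model, the emission probabilities $\theta$ of the different contexts have independent priors

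$$
\nu(d\theta)\propto[\theta(1-\theta)]^{\alpha-1}\exp\Big(\sum_{i=1}^d\eta_i[\theta(1-\theta)]^i\Big)d\theta .
$$

Counts are discounted by a factor $\beta$. For a context that has been followed by $a$ ones and $b$ zeros, put

$$
f(a,b)=\log\int\theta^{\beta a}(1-\theta)^{\beta b}\,\nu(d\theta).
$$

Write $\langle\cdot\rangle_{a,b}$ for expectation under the corresponding posterior, and let $q(a,b)=\langle\theta\rangle_{a,b}$. If $n(\cdot)$ counts occurrences of a word among the symbols shown, order $R$ has score and posterior weight

$$
S_R=-\gamma2^R+\sum_{w\in\{0,1\}^R}f\big(n(w1),n(w0)\big),\qquad \pi_R=\frac{e^{S_R}}{\sum_{R'\ge0}e^{S_{R'}}}. \tag{1}
$$

The observer guesses 1 with probability

$$
\sum_{R\ge0}\pi_R\,q\big(n(w_R1),n(w_R0)\big), \tag{2}
$$

where $w_R$ is the current $R$-context. The counts are $(0,0)$ if fewer than $R$ symbols have been shown.

We treat two families.

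* **Family A:** $d=0$ and $\xi=(\alpha,\beta,\gamma)$. This is the n-gram average observer of [4].
* **Family B:** $\beta=1$, $d\ge0$ is any fixed integer, and $\xi=(\alpha,\eta_1,\dots,\eta_d,\gamma)$. As $d$ grows, these priors approximate every positive continuous symmetric density.

In both cases $\Xi$ is a known compact box with nonempty interior, on which $\alpha,\gamma>0$ and $0<\beta\le1$.

Two points about [4] need stating. First, we use the posterior average that defines the strategy there, in Equations (9) and (A8). The closed form given as Equation (10) there has prior weights in place of $\pi_R$. It describes a different observer, which depends on $\alpha$ and $\beta$ only through their ratio. Second, $\beta$ is motivated in [4] by randomly ignored observations, but enters the formulas as a deterministic discount. We follow the formulas.

We need two facts about a single context, both proved in Appendix A. Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on $T$, $m$, $\xi$ or the guesses. The symbol $\partial$ denotes the derivative in one coordinate of $\xi$.

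**Lemma 1.** *The following hold uniformly on $\Xi$.*

*(i) The function $f$ is symmetric and decreasing in each argument. Moreover $f(a,b)\ge-C(a+b)$, $f(a,a)\le-2\beta a\log2$, $f(a+1,0)-f(a,0)\ge-\log2$, and $f(M,0)=-\alpha\log M+O(1)$ for $M\ge1$.*

*(ii) We have $|\partial f|+|\partial^2f|\le C(a+b)$. The posterior of $\theta$ has Fisher information at most $C(1+a+b)$ about each coordinate of $\xi$.*

*(iii) Fix $K$ and a sufficiently small $\kappa>0$. For all sufficiently large $M$, and all integers $0\le a'\le a\le K$ and $0\le b'\le b\le K$,*

$$
q(M+a,b)\ge1-\kappa,\qquad q(a',b')\le1-2\kappa,
$$

$$
\log\frac{\langle(1-\theta)^\beta\rangle_{a',b'}}{\langle(1-\theta)^\beta\rangle_{M+a,b}}\ge\kappa,\qquad
\log\frac{\langle\theta^\beta\rangle_{a',b'}}{\langle\theta^\beta\rangle_{M+a,b}}\le-2\kappa,\qquad
\log\frac{\langle(1-\theta)^\beta\rangle_{M+a',b'}}{\langle(1-\theta)^\beta\rangle_{M+a,b}}\le\kappa .
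$$

Our experiment will measure the quantities

$$
A_M(\xi)=\frac{f(M,0)+f(0,1)-f(M,1)}{\gamma}.
$$

This is the gain, in units of the complexity penalty, from assigning a surprising symbol to a new context.

**Lemma 2.** *Uniformly on $\Xi$, $A_M=(\beta/\gamma)\log M+O(1)$. For every infinite sequence of positive integers $M_1<M_2<\cdots$, there are $J$ and $c_0>0$ such that*

$$
\max_{j\le J}|A_{M_j}(\xi)-A_{M_j}(\xi')|\ge c_0|\xi-\xi'|\qquad\text{for all }\xi,\xi'\in\Xi. \tag{3}
$$

### 2.3. De Bruijn Rules

A *rule of order $k$* is a function $g:\{0,1\}^{k-1}\to\{0,1\}$. After the $k$-context $av$, where $a$ is one symbol, it prescribes the symbol $a\oplus g(v)$. Following the rule permutes the $k$-words, and so does always violating it.

We call $g$ a *de Bruijn rule* if following it gives a single cycle. Such rules exist for every order [15]. A *lap* consists of following a de Bruijn rule for $2^k$ trials. It uses every $k$-context once and returns to the one it started from.

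Changing $g$ at one word $v$ exchanges the successors of $0v$ and $1v$. This merges their cycles if they are different, and splits the cycle otherwise.

## 3. Results

We show that, for both families, all $T\ge T_0(\Xi)$ and all $m\ge1$,

$$
\mathcal R_{\rm fix}(m,T)\asymp\frac1{\sqrt m\,T},\qquad \mathcal R_{\rm ad}(m,T)\asymp\frac1{\sqrt m\,T^{3/2}}. \tag{4}
$$

We begin with the lower bounds. Next we build stimuli that isolate two Markov orders and steer the odds between them, and we show that least squares then attains (4). Finally, we use the same stimuli to tell model averaging from model selection.

### 3.1. No Experiment Can Beat These Rates

**Theorem 1.** *For Families A and B and all $m,T\ge1$,*

$$
\mathcal R_{\rm fix}\ge c\,m^{-1/2}T^{-1},\qquad \mathcal R_{\rm ad}\ge c\,m^{-1/2}T^{-3/2}.
$$

*The same bounds hold for estimating any one coordinate of $\xi$ when the others are known.*

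**Proof.** Let one coordinate $\zeta$ range over its interval, and fix a stimulus history of length less than $T$. A guess can be generated by drawing $R$ from $\pi$, drawing $\theta$ from the posterior at $w_R$, and tossing a coin with bias $\theta$. By data processing and Lemma 1(ii), its Fisher information satisfies

$$
I(\zeta)\le\operatorname{Var}_\pi(\partial S_R)+CT. \tag{5}
$$

Also $|\partial S_R|\le2^R+CT$ and $|\partial^2S_R|\le CT$. By Lemma 1(i), $\pi_R\le e^{S_R-S_0}\le e^{CT-\gamma2^R}$, so $\mathbb E_\pi4^R\le CT^2$. Hence $I(\zeta)\le CT^2$ for every history. By the chain rule, any adaptive experiment has total information $I_{\rm tot}\le CmT^3$.

For a fixed history we can say more. Integrating the identity

$$
\operatorname{Var}_\pi(\partial S_R)=\partial\,\mathbb E_\pi[\partial S_R]-\mathbb E_\pi[\partial^2S_R]
$$

over $\zeta$ gives $\int I\,d\zeta\le CT$. In a fixed design the law of the histories does not depend on $\zeta$, so $\int I_{\rm tot}\,d\zeta\le CmT^2$.

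Take a smooth density $w$ on the interval that vanishes at its ends and has $\int w'^2/w<\infty$. The van Trees inequality [17] says that the $w$-average mean squared error of any estimator is at least

$$
\Big(\int I_{\rm tot}\,w+\int w'^2/w\Big)^{-1}.
$$

Both bounds follow. □

### 3.2. A Training Sequence Can Be Programmed

To steer the observer for order $2^k$ trials, we must decide which of those trials will surprise it, and we must avoid repeating contexts. We do this by fixing the test sequence first and then choosing the training to suit it.

Let $k\ge5$, and let $D$ be a de Bruijn rule of order $k-3$. Let $W$ be the set of $(k-1)$-words whose last two symbols follow $D$, so that $|W|=2^{k-3}$.

**Lemma 3.** *Let $W_0$ be a proper subset of $W$. Every function $W_0\to\{0,1\}$ extends to a de Bruijn rule of order $k$. If a de Bruijn rule is changed at one word of $W_0$, then one further change, outside $W_0$, makes it a de Bruijn rule again.*

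**Proof.** Call two $(k-1)$-words adjacent if they are the prefix and suffix of a $k$-word. We first show that the complement of $W$ is connected.

Give each $(k-1)$-word a two-bit signature recording which of its last two symbols violate $D$. Then $W$ is the set with signature 00. From any other word, appending two violations reaches signature 11 without entering $W$.

A word with signature 11 is determined by its last $k-3$ symbols. Let $\sigma_0$ and $\sigma_1$ be the permutations of $(k-3)$-words given by following and violating $D$. From signature 11, appending symbols with violation pattern 1 or 011 avoids $W$ and returns to signature 11. These two operations act by $\sigma_1$ and $\sigma_1^2\sigma_0$. The group they generate contains $\sigma_0$, which is transitive. This proves connectedness.

It now suffices to show that any rule with more than one cycle has a word $v\notin W_0$ for which $0v$ and $1v$ lie on different cycles. Both assertions then follow by merging cycles.

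Suppose that there is no such word. For every $v\notin W_0$, the four words $0v,1v,v0,v1$ then lie on one cycle. By connectedness, a single cycle $\mathcal C$ contains every $k$-word whose prefix or suffix is outside $W$.

Any other cycle therefore follows $D$ at every step, and so passes through every $v\in W$. Take $v\in W\setminus W_0$. This other cycle contains both $v0$ and $v1$. One of them violates $D$ and so lies on $\mathcal C$, a contradiction. □

### 3.3. After Training, Only Two Markov Orders Compete

Put $N=2^k$, $\gamma_{\min}=\min_\Xi\gamma$ and $\lambda=\min\{1/16,\gamma_{\min}/2\}$. Suppose that the symbols shown so far, the *history*, number between $k+1$ and $\epsilon N$. Suppose also that no $k$-word has been the context of more than $K$ trials.

A *stage* $(k,M)$ shows $M$ laps of a de Bruijn rule $g$ of order $k$. It then shows a *probe* of at most $\lambda N$ symbols that follow $D$. Laps return to their starting context, so the probe does not depend on $g$. Its $k$-contexts $u_1,u_2,\dots$ have distinct suffixes of length $k-3$.

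Define the *pattern* by $e_t=1$ if the $t$-th probe symbol violates $g$, and $e_t=0$ otherwise. For $t\ge3$, the last $k-1$ symbols of the $u_t$ are distinct words of $W$, and they do not exhaust $W$. Lemma 3 therefore lets us choose $e_3,e_4,\dots$ freely.

Our patterns begin with a *ramp*

$$
e_3\cdots e_{\ell}=0\cdots0\,1\cdots1,\qquad \ell=\lfloor\lambda N/2\rfloor,
$$

which contains at least one 1. At most $\epsilon N$ further entries follow it. At any moment in the probe, let $x$ be the number of completed ramp trials $t\ge4$ with $e_{t-1}=e_t=1$. We track the scaled log odds

$$
Z=(S_{k+1}-S_k)/\gamma .
$$

Call $M$ *large for $K$* if Lemma 1(iii) holds for some $\kappa$ and, throughout $\Xi$,

$$
A_M\ge8/\lambda,\qquad \beta M\log2+f(M,0)\ge3\gamma+1 .
$$

All sufficiently large $M$ qualify.

**Lemma 4.** *Let $M$ be large for $K$. There is $C_1=C_1(\Xi,K,M)$ with the following property. If $\epsilon\le\lambda/2$, $C_1\epsilon\le\min\{1/4,\gamma_{\min}/2\}$ and $N$ is sufficiently large, then throughout the probe:*

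*(a) $Z=xA_M-N+V$, where $|V|,|\nabla V|\le C_1\epsilon N$.*

*(b) Every order $R\notin\{k,k+1\}$ has $S_R\le S_{k+1}-c\max\{N,2^R\}$.*

*(c) Suppose $t\ge4$ and $e_{t-1}=1$. Continuing the pattern with 1, an "up move", raises $Z$ by at least $c$. Continuing with 01, a "down move", lowers $Z$ by at least $c$. The change and its gradient are bounded by $C$, and they depend on $g$ only through the move chosen.*

*(d) On such a trial, the observer guesses the symbol prescribed by $g$ with probability*

$$
p=q'+\frac{q-q'}{1+e^{\gamma Z}}+r. \tag{6}
$$

*Here $q\ge1-\kappa$ and $q'\le1-2\kappa$ have bounded gradients, and $|r|+|\nabla r|\le Ce^{-cN}$.*

*(e) Changing $g$ at two words, to another de Bruijn rule, changes $Z$ by at most $C$.*

**Proof.** Since $f$ is symmetric, we may list counts with the symbol prescribed by $g$ first. Each $k$-context $u\ne u_1$ receives counts $(M,0)$ from the laps. At order $k+1$, all these counts go to one extension of $u$, namely the one arising from its predecessor under $g$. The $(k+1)$-context of probe trial $t\ge2$ is this extension of $u_t$ exactly when $e_{t-1}=0$. No $k$-context has more than $K+M+1$ counts in total.

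(a) Call a $k$-context *irregular* if it was used in the history, is one of $u_1,u_2,u_3$, occurs at the ramp's switch from 0 to 1, or occurs in the probe after the ramp. There are at most $3\epsilon N$ irregular contexts.

Group the terms of $S_{k+1}-S_k+\gamma N$ by $k$-context. A regular context contributes zero if it has not been probed, or if it was probed with $e_{t-1}=e_t=0$. If it was probed with $e_{t-1}=e_t=1$, it contributes

$$
f(M,0)+f(0,1)-f(M,1)=\gamma A_M .
$$

Each irregular contribution is bounded, together with its gradient, by a constant depending only on $\Xi$, $K$ and $M$. This proves (a).

(b) The same grouping and Lemma 1(i) give, after enlarging $C_1$ if needed,

$$
S_{k+1}\ge-2\gamma N+Nf(M,0)-\lambda N\log2-C_1\epsilon N\ge-3\gamma N+Nf(M,0).
$$

Since $f$ is decreasing, we can bound the other scores from above by discarding counts.

For $R<k$, keep only the laps. Every $R$-context then has equal counts of the two symbols, so $S_R\le-\beta MN\log2\le S_{k+1}-N$.

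For $R\ge k+2$, keep only the lap trials after the first $R$. Their $R$-contexts are determined by position in the lap. The $N$ positions give distinct contexts, each followed by only one symbol, and at most $R$ counts are missing in all. Thus $S_R\le-\gamma2^R+Nf(M,0)+R\log2$. It follows that $S_R-S_{k+1}\le-\gamma2^R/4+R$.

(c) Let $(a,b)$ and $(a',b')$ be the counts from the history at the current $k$-context and $(k+1)$-context. Then $a'\le a\le K$ and $b'\le b\le K$.

The current counts at order $k$ are $(M+a,b)$. At order $k+1$ they are $(a',b')$ if $e_{t-1}=1$, and $(M+a',b')$ if $e_{t-1}=0$. A trial adds $\log\langle\theta^\beta\rangle$ to a score if $e_t=0$, and $\log\langle(1-\theta)^\beta\rangle$ if $e_t=1$.

The three logarithms in Lemma 1(iii) are therefore the changes in $\gamma Z$ when $e_{t-1}e_t$ is 11, 10 and 01, respectively. An up move adds at least $\kappa$, and a down move adds at most $-2\kappa+\kappa$. All counts are bounded, which gives the remaining bounds. The symbol prescribed by $g$ is determined by the probe symbol and $e_t$, so $g$ enters in no other way.

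(d) Orders $k$ and $k+1$ predict $q=q(M+a,b)$ and $q'=q(a',b')$. Restricting (2) to these two orders gives the first two terms of (6). By Lemma 1(ii), the gradients of $\log\pi_R$ and of the order-$R$ prediction are $O(2^R+N)$. Part (b) now bounds $r$ and $\nabla r$.

(e) At most eight $k$-contexts have their predecessor or successor changed. Only their bounded contributions to $Z$ are affected. □

### 3.4. With Feedback, We Can Hold the Observer Near a Tie

We now assemble the experiment. Choose $M_1<M_2<\cdots$ recursively, with $M_j$ large for

$$
K_j=1+\sum_{i<j}(M_i+1).
$$

Apply Lemma 2 to this sequence and then to two of its tails. This gives three consecutive finite blocks of indices, called *rounds*, each satisfying (3) with a common $c_0$. Let $J$ be the last index used.

Let $\bar A$ bound all the $A_{M_j}$, $j\le J$, on $\Xi$, and let $C_1$ be the largest of the constants from Lemma 4. Fix $\epsilon$ small enough for that lemma and also so that

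$$
C_1\epsilon\le c_0/(4\bar A). \tag{7}
$$

Set $k_{j+1}-k_j=\lceil\log_2(K_{J+1}/\epsilon)\rceil$, and take $k_1$ as large as possible subject to $K_{J+1}2^{k_J}\le T$. Then every $N_j=2^{k_j}$ is of order $T$.

The experiment first shows $\lceil\sqrt T\rceil$ symbols of a de Bruijn sequence of order $k_1$. It then runs the stages $(k_j,M_j)$ in turn. All $m$ observers see the same stimuli.

For large $T$, at most $K_{j+1}N_j$ symbols have been shown by the end of stage $j$. So the length conditions of Section 3.3 hold, and the total is at most $T$. The opening segment, each earlier lap and each earlier probe use any given $k_j$-context at most once. Stage $j$ therefore has $K=K_j$, as required.

It remains to choose the patterns. In each stage we select some trials with $t\ge4$ and $e_{t-1}=1$ and call them *readings*. Write $Z_i$ for the value of $Z$ just before reading $i$.

**Lemma 5.** *There is a constant $\tau>0$ with the following property. Let either*

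* *$L=1$ and $\Xi'=\Xi$, or*
* *$L\in\{T^{1/2},T\}$ and $\Xi'=\{\xi\in\Xi:|\xi-\tilde\xi|\le\tau/L\}$, for a given $\tilde\xi\in\Xi$.*

*For large $T$, each stage has a choice of rule and readings such that, for every $\xi\in\Xi'$:*

*(S1) $c(i'-i)/L-C\le Z_{i'}-Z_i\le C(i'-i)/L+C$ whenever $i\le i'$;*

*(S2) some reading $i_0$ has $|Z_{i_0}|\le C$ and is followed by at least $cT$ readings;*

*(S3) $x\ge N/(2\bar A)$ at every reading.*

**Proof.** For $L=1$, use a ramp consisting entirely of ones and stop after it. The readings are the trials before which $x\ge N/(2\bar A)$. By Lemma 4(a), $Z\le-N/5$ at the first reading and $Z\ge N$ at the last. Each increment lies between $c$ and $C$ by Lemma 4(c). All three properties follow.

Now let $L\in\{T^{1/2},T\}$, and put $h=\lfloor\epsilon N/4\rfloor$. After the ramp we make $2h$ moves, numbered from 0. Reading $i$ is the first trial of move $i$.

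Evaluating everything at $\tilde\xi$, move up if $Z_i-Z_0\le i/L$ and down otherwise. By Lemma 4(c), these choices can be made before the ramp or the rest of $g$ is chosen. They keep $|Z_i-Z_0-i/L|\le C$.

Next we set $Z_0$. Keep the moves fixed and increase the number of ones in the ramp, one at a time. By Lemma 3, each increase can be made by changing $g$ at two words, without disturbing any other prescribed entry. By Lemma 4(e), $Z_0(\tilde\xi)$ changes by at most $C$ each time. By Lemma 4(a), it starts at or below $-3N/4$ and ends above $N$. We can therefore stop when $|Z_0(\tilde\xi)+h/L|\le C$. This gives

$$
|Z_i(\tilde\xi)-(i-h)/L|\le C\qquad(0\le i<2h).
$$

In particular $Z_0(\tilde\xi)\ge-N/4$, and (S3) follows from Lemma 4(a).

Finally, let $\xi\in\Xi'$. Each move has bounded gradient, and $|\nabla Z_i|\le CN$. For small $\tau$, replacing $\tilde\xi$ by $\xi$ therefore changes each move by at most $1/(2L)$ and each $Z_i$ by at most $h/(4L)$.

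The first of these bounds gives (S1). The second gives $Z_{\lfloor h/2\rfloor}\le C$ and $Z_{\lceil3h/2\rceil}\ge-C$. Increments are bounded, so some reading between these two satisfies (S2). □

Run all stages of a round with the same $L$ and $\Xi'$. Let $p(\xi)$ be the vector of probabilities (6) at all readings in the round, and let $\|\cdot\|$ be the Euclidean norm.

**Lemma 6.** *For large $T$ and $\xi,\xi'\in\Xi'$, with $\Delta=|\xi-\xi'|$,*

$$
cL\min\{T^2\Delta^2,\,T\Delta\}\le\|p(\xi)-p(\xi')\|^2\le CLT^2\Delta^2 .
$$

**Proof.** By (6), $|\nabla p_i|\le CTe^{-c|Z_i|}+C$. By (S1) and (S2), $|Z_i|\ge c|i-i_0|/L-C$ in each stage. Hence $\sum_i|\nabla p_i|^2\le CLT^2$ on the convex set $\Xi'$. This gives the upper bound.

For the lower bound, use (3) to choose a stage with $A_M(\xi)-A_M(\xi')\ge c_0\Delta$, exchanging $\xi$ and $\xi'$ if necessary. Lemma 4(a), (S3) and (7) give, at every reading of that stage,

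$$
Z_i(\xi)-Z_i(\xi')\ge\frac{c_0N\Delta}{2\bar A}-C_1\epsilon N\Delta\ge c_1T\Delta \tag{8}
$$

for a constant $c_1>0$.

Take $i_0$ from (S2) for $\xi$. Consider the readings $i_0\le i\le i_0+H$, where

$$
H=\delta L\max\{1,T\Delta\}
$$

and $\delta$ is a small constant. These readings exist because $L\le T$ and $L\Delta\le C$. There are at least $H$ of them. For small $\delta$, (S1) and (8) show that they satisfy

$$
Z_i(\xi)\ge-C,\qquad Z_i(\xi')\le C-c_1T\Delta/2. \tag{9}
$$

Thus the interval $[Z_i(\xi'),Z_i(\xi)]$ has length at least $c_1T\Delta$ and meets $[-C,C]$.

The main term of (6) is decreasing in $Z$, with slope bounded away from zero on bounded sets. At fixed $Z$, it is uniformly Lipschitz in $\xi$. Therefore

$$
p_i(\xi')-p_i(\xi)\ge c\min\{1,T\Delta\}-C\Delta .
$$

If $\Delta$ is at most a small constant $\Delta_0$ and $T$ is large, the right side is at least $(c/2)\min\{1,T\Delta\}$. Squaring and summing gives the lower bound.

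If $\Delta>\Delta_0$ and $T$ is large, then $L=1$. On the later half of the same readings, (S1) and (9) give $Z_i(\xi)\ge cT$ and $Z_i(\xi')\le-cT$. There $p_i(\xi)\le1-2\kappa+o(1)$ and $p_i(\xi')\ge1-\kappa-o(1)$. There are at least $cT$ such readings, which gives the lower bound in this case too. □

### 3.5. With One Observer, We Can Attain the Optimal Rates

**Theorem 2.** *For Families A and B, there are $T_0$ and $C$, depending only on the family and $\Xi$, such that for all $T\ge T_0$ and $m\ge1$,*

$$
\mathcal R_{\rm fix}\le C\,m^{-1/2}T^{-1},\qquad \mathcal R_{\rm ad}\le C\,m^{-1/2}T^{-3/2}.
$$

*The adaptive design uses the guesses to revise its plan only twice.*

**Proof.** Consider one round, conditional on everything before it, and suppose that $\xi\in\Xi'$. Let $Y_i$ be the fraction of the $m$ observers whose guess at reading $i$ agrees with $g$. Put

$$
\rho=\frac1{T\sqrt{Lm}} .
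$$

Let $\hat\xi$ minimize $\|Y-p(\cdot)\|$ over a maximal $\rho$-separated subset of $\Xi'$. This is a discretized estimator in the manner of Le Cam [18]. We claim that

$$
\mathbb P\big(|\hat\xi-\xi|>y\rho\big)\le Ce^{-cy}\qquad(y\ge0). \tag{10}
$$

Choose a point $\xi_0$ of the subset within $\rho$ of $\xi$. Lemma 6 gives $\|p(\xi)-p(\xi_0)\|\le C/\sqrt m$. For another point $\xi'$ at distance $y\rho$ from $\xi_0$, where $y\ge1$, it gives

$$
m\|p(\xi')-p(\xi_0)\|^2\ge c\min\{y^2,\,y\sqrt{Lm}\}\ge cy .
$$

Let $u$ be the unit vector along $p(\xi')-p(\xi_0)$. If $\xi'$ fits at least as well as $\xi_0$, then

$$
u\cdot\big(Y-p(\xi)\big)\ge\tfrac12\|p(\xi')-p(\xi_0)\|-\|p(\xi)-p(\xi_0)\|. \tag{11}
$$

By Hoeffding's inequality, the left side exceeds $z\ge0$ with probability at most $e^{-2mz^2}$. So (11) has probability at most $Ce^{-cy}$. The number of points within $y\rho$ of $\xi_0$ is at most $Cy^{\dim\Xi}$. Summing over shells proves (10).

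Run the first round with $L=1$. It uses no feedback, and integrating (10) proves the bound on $\mathcal R_{\rm fix}$.

Run the second round with $L=T^{1/2}$, taking the first estimate as $\tilde\xi$. Run the third with $L=T$, taking the second estimate as $\tilde\xi$. By (10), the probability that $\xi\notin\Xi'$ in one of these rounds is at most

$$
Ce^{-cT^{1/2}\sqrt m}+Ce^{-cT^{1/4}\sqrt m}\le\frac C{mT^3}.
$$

On that event the error is at most the diameter of $\Xi$. Otherwise (10) applies to the third round, where $\rho=m^{-1/2}T^{-3/2}$. This proves the bound on $\mathcal R_{\rm ad}$. □

Theorems 1 and 2 together give (4). In particular, $\alpha$ and $\beta$ in Family A are estimated separately, and not just through their ratio. The value of cloning can now be read off.

**Corollary 1.** *For Families A and B, divide $B$ trials equally among $m$ clones, with $B/m\ge T_0$. The minimax error is of order $\sqrt m/B$ for fixed designs and $m/B^{3/2}$ for adaptive designs. In both cases one observer attains the best order, and letting $m\to\infty$ makes the order worse.*

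### 3.6. With One Observer, We Can Also Tell Averaging from Selection

The n-gram argmax observer of [4] selects an order that maximizes $S_R$. It then probability matches to the posterior mode

$$
q^*(a,b)=\frac{\alpha-1+\beta a}{2\alpha-2+\beta(a+b)} .
$$

In the simulations of [4], the two n-gram strategies had nearly the same likelihood. Our first round separates them.

**Theorem 3.** *Consider Family A with $\alpha>1$ on $\Xi$. For large $T$, there is a fixed stimulus of length at most $T$ and a test that decides from one observer's guesses whether it uses n-gram average or n-gram argmax. The error probability is at most $Ce^{-cT}$, uniformly over the unknown $\xi\in\Xi$.*

**Proof.** Use the first round, choosing $\kappa$ in each stage small enough that also $q^*(a',b')\le1-2\kappa$ in Lemma 1(iii). Since $M+a>b$ and only finitely many count pairs occur,

$$
q^*(M+a,b)\ge q(M+a,b)+c .
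$$

By Lemma 4(b), the argmax observer selects order $k$ when $Z<0$ and order $k+1$ when $Z>0$.

Compare an averaging observer $\xi$ with an argmax observer $\xi'$. On the first $cT$ readings both have $Z\le-cT$. If $|\xi-\xi'|$ is at most a small enough constant, their probabilities differ there by at least $c$.

Otherwise, the last paragraph of the proof of Lemma 6 applies with that constant as $\Delta_0$. It supplies $cT$ readings where the two values of $Z$ have opposite signs and modulus at least $cT$. There the probabilities differ by at least $\kappa-o(1)$. In both cases the squared distance between the probability vectors is at least $cT$.

Apply least squares to a $T^{-2}$-net of $\Xi$ of polynomial size, taken once for each strategy, and report the strategy of the minimizer. The true probability vector is within $C$ of a net vector of the correct strategy. For argmax this holds because such a small change of $\xi$ alters the sign of $Z$ at only boundedly many readings.

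By (11) and Hoeffding's inequality, each net vector of the wrong strategy wins with probability at most $e^{-cT}$. A union bound finishes the proof. □

## 4. Discussion

For the observers studied here, needing clones is a consequence of the choice of stimulus. An observer that keeps all its counts also keeps a running total of how well each model has predicted, and every term of that total depends on its prior. One long, well-chosen experiment can read this total precisely. Many short experiments never let it accumulate. Equation (4) gives the exact order of what can be gained, and shows that feedback is worth a factor $\sqrt T$.

The results are asymptotic. We have not tried to make the constants small, and we make no claim about sessions of a few hundred trials. They also concern ideal observers, and two idealizations are essential.

* **All Markov orders are available.** If the order is capped, the information per trial about $\gamma$ is at most $\operatorname{Var}_\pi(2^R)$, which is bounded. No design then estimates $\gamma$ faster than $(mT)^{-1/2}$.
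* **Counts are exact.** Suppose instead that each observation is kept independently with probability $\beta<1$ and is otherwise ignored. Then even the complete record of kept observations carries information only $mT/[\beta(1-\beta)]$ about $\beta$.

We have not determined the optimal estimation rate for the argmax observer, whose behavior is discontinuous in its parameters. Nor have we treated larger alphabets or infinite-dimensional priors. The extension most relevant to experiments is to observers with noisy memory, where the question is how much of the gain survives a given level of noise.

## Appendix A. Estimates for a Single Context

**Proof of Lemma 1.** Substituting $1-\theta=y/(\beta M)$ gives, uniformly on $\Xi$ and for bounded $a,z\ge0$,

$$
\int\theta^{\beta(M+a)}(1-\theta)^z\,\nu(d\theta)=(1+o(1))\,c_\nu\,\Gamma(\alpha+z)(\beta M)^{-\alpha-z}\qquad(M\to\infty), \tag{A1}
$$

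where $c_\nu$ is the normalizing factor of $\nu$.

(i) Symmetry and monotonicity are immediate. The bound on $f(a,b)$ is Jensen's inequality, and the bound on $f(a,a)$ follows from $\theta(1-\theta)\le1/4$. Since $\beta\le1$, we have $\langle\theta^\beta\rangle_{a,0}\ge\langle\theta\rangle_{a,0}\ge1/2$. The estimate for $f(M,0)$ follows from (A1).

(ii) The posterior is an exponential family in each of $\alpha$, $\beta$ and $\eta_i$. The corresponding statistics are

$$
\log[\theta(1-\theta)],\qquad a\log\theta+b\log(1-\theta),\qquad[\theta(1-\theta)]^i .
$$

The Fisher information is the posterior variance of the statistic. The derivatives $\partial f$ and $\partial^2f$ are its posterior mean and variance, less the prior mean and variance in the case of $\alpha$ and $\eta_i$. Since $f(0,0)=0$, it suffices to bound these means and variances by $C(1+a+b)$.

Each statistic has constant sign, and the posterior density is within a constant factor of the Beta$(\alpha+\beta a,\alpha+\beta b)$ density. So it is enough to work with that Beta law. Under it, for $a+b\ge1$,

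$$
|\mathbb E\log\theta|\le C+\log\frac{1+a+b}{1+a},\qquad\operatorname{Var}(\log\theta)\le\frac C{1+a},
$$

by the usual digamma and trigamma formulas. The same holds for $\log(1-\theta)$ with $a$ and $b$ exchanged. The required bounds follow.

(iii) Choose $\kappa$ so small that $q(a',b')\le1-2\kappa$ and $\log\langle\theta^\beta\rangle_{a',b'}\le-3\kappa$ for all $a',b'\le K$. By (A1), $\langle\theta\rangle_{M+a,b}\to1$ and $\langle\theta^\beta\rangle_{M+a,b}\to1$, while

$$
\langle(1-\theta)^\beta\rangle_{M+a,b}=(1+o(1))\,\frac{\Gamma(\alpha+\beta b+\beta)}{\Gamma(\alpha+\beta b)}\,(\beta M)^{-\beta}. \tag{A2}
$$

This tends to zero, and the ratio of gamma functions is increasing in $b$. All five inequalities follow for large $M$. □

**Proof of Lemma 2.** We have $\gamma A_M=f(0,1)-\log\langle(1-\theta)^\beta\rangle_{M,0}$, so the first claim follows from (A2).

For (3), it suffices to prove two statements.

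1. If $A_{M_j}(\xi)=A_{M_j}(\xi')$ for all $j$, then $\xi=\xi'$.
2. If $v\cdot\nabla A_{M_j}(\xi)=0$ for all $j$, then $v=0$.

Indeed, suppose that (3) fails for every $J$ with $c_0=1/J$, and take a convergent subsequence of the offending pairs. Distinct limits contradict the first statement. If the limits are equal, a limit of the normalized differences contradicts the second.

*Family A.* Here

$$
\gamma A_M=\log\frac{\Gamma(2\alpha+\beta M+\beta)}{\Gamma(2\alpha+\beta M)}-\log\frac{\Gamma(2\alpha+\beta)}{\Gamma(2\alpha)} .
$$

With $z=y+(\beta-1)/2$, Stirling's series gives

$$
\log\frac{\Gamma(y+\beta)}{\Gamma(y)}=\beta\log z+\frac{\beta(1-\beta^2)}{24z^2}+O(z^{-4}).
$$

Putting $\mu=(4\alpha+\beta-1)/(2\beta)$, we obtain

$$
A_M=a_0(\xi)+\frac\beta\gamma\left[\log M+\frac\mu M+\Big(\frac{\beta^{-2}-1}{24}-\frac{\mu^2}2\Big)\frac1{M^2}\right]+O(M^{-3}),
$$

where $a_0$ does not depend on $M$. This expansion is uniform on a complex neighborhood of $\Xi$, so it may be differentiated in $\xi$.

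The values along any infinite sequence of $M$ determine the coefficients of $\log M$, $M^{-1}$ and $M^{-2}$. Likewise, the directional derivatives determine those of the coefficients. The coefficients determine $\beta/\gamma$, $\mu$ and $\beta^{-2}$, and hence $\xi$, by smooth formulas. Both statements follow.

*Family B.* Now

$$
\gamma A_M=-\log\big(2\langle1-\theta\rangle_{M,0}\big)=\log M+O(1).
$$

In the first statement, this growth forces $\gamma=\gamma'$. The two posterior means of $\theta$ then agree, so

$$
\operatorname{Cov}_{M,0}(\theta,\phi)=0\qquad\text{for all }M=M_j, \tag{A3}
$$

where $\phi=d\nu'/d\nu$.

In the second statement, let $\phi$ be the derivative of the log density of $\nu$ along $v$. The derivative of $\gamma A_M$ along $v$ is $\operatorname{Cov}_{M,0}(\theta,\phi)/\langle1-\theta\rangle_{M,0}$. Comparison with the Beta law shows that $\theta$ has standard deviation $O(1/M)$ and $\phi$ has standard deviation $O(1)$. So this derivative is bounded. Since $A_M\to\infty$, the $\gamma$-component of $v$ must vanish, and (A3) holds again.

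It remains to show that (A3) forces $\phi$ to be constant. Write $u=\theta(1-\theta)$. The function $\phi$ is $\nu$-integrable and has the form $u^se^{P(u)}$ or $s\log u+P(u)$, for a real number $s$ and a polynomial $P$. If it is not constant, then $\phi'(\theta)$ is asymptotic to a nonzero multiple of a power of $1-\theta$ as $\theta\to1$. In particular, $\phi$ is strictly monotone on some interval $[\theta_0,1)$.

For independent posterior draws $\theta$ and $\theta'$,

$$
2\operatorname{Cov}_{M,0}(\theta,\phi)=\mathbb E\big[(\theta-\theta')(\phi(\theta)-\phi(\theta'))\big].
$$

Pairs in $[\theta_0,1)^2$ all contribute with the same sign. Those with $1-\theta\in[1/M,2/M]$ and $1-\theta'\in[3/M,4/M]$ already contribute at least a fixed negative power of $M$ in modulus. Pairs outside $[\theta_0,1)^2$ contribute $O(M^{2\alpha}\theta_0^M)$. The covariance is therefore nonzero for all large $M$, contradicting (A3). □
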